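\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,booktabs,cite}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Prop}{Proposition}
\newtheorem{Rem}{Remark}
\newtheorem{Ass}{Assumption}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eop}{\hfill$\blacksquare$}

\begin{document}

\title{Exact Minimum Settling Time of Slew-Rate-Limited Multivariable Disturbance Observers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quadrotor compensates a disturbance estimate by moving its thrust vector, which it can do only at a limited rate. This paper determines how soon an estimate of limited slew rate $V$ can converge. The disturbance has dimension at least two, its Euclidean norm is at most $\delta$, its rate is at most $\overline{\delta}$, and the measurements are noise-free. First, for $V>\overline{\delta}$, the least fixed convergence time over all causal observers is shown to be exactly $\delta\sqrt{\artanh(\overline{\delta}/V)/(V\overline{\delta})}$. It is attained by an observer that starts from zero and uses neither bound. Then, the least settling time is found for every $V\ge\overline{\delta}$ and every error tolerance, together with an optimal observer. Finally, the least number of steps is found for the sampled problem. These results also give the exact value of Rado's lion and man game in a ball, for every capture radius, when the lion starts at the center and is at least as fast as the man, who chooses his own starting point.
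\end{abstract}

\begin{IEEEkeywords}
Fixed-Time Disturbance Observer, Slew-Rate Limit, Time Optimality, Lion and Man, Quadrotor UAV.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{F}{ixed-time} observers reconstruct an unknown signal before a deadline that does not depend on the initial error \cite{polyakov,moreno}. Xu \emph{et al.} \cite{xu} use a multivariable fixed-time disturbance observer (FxTDO) to supply the model predictive controller (MPC) of a quadrotor with the lumped force acting on the vehicle. They assume a bound $\delta$ on this force and a bound $\overline{\delta}$ on its rate. Only $\overline{\delta}$ enters their analysis. Whenever the output error of the FxTDO is nonzero, its estimate moves faster than $\overline{\delta}$, and this speed grows superlinearly with the error.

Earlier work relevant to the speed of an estimate falls into two groups. The first concerns differentiators. Exact differentiators of optimal accuracy are constructed in \cite{seeber}. For scalar signals, a Lipschitz output is obtained in \cite{aldana} by passing an exact estimate through a first-order sliding-mode filter, that is, a rate limiter.

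The second group concerns pursuit. An estimate of bounded speed that follows a signal of bounded speed in a ball is the lion in Rado's lion and man problem \cite{littlewood,blw}. In the classical strategy, the lion stays on the radius through the man. Besicovitch showed that at equal speeds the man escapes forever, by repeatedly stepping to the side of this radius that is away from the lion. For equal speeds in the unit disc, Alonso, Goldstein and Reingold \cite{agr} placed the time needed to come within distance $c$ between the orders $\sqrt{\log(1/c)}$ and $\log(1/c)$. Flynn \cite{flynn} and Lewin \cite{lewin} studied how close a slower lion can come. With alternating moves of length $h$, the radial strategy is known to win in $O(h^{-2})$ moves \cite{sgall,beveridge}. To our knowledge, the exact minimax time against a man who may use the whole disc has not been found, either for a faster lion or for a positive capture radius.

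\textbf{Motivations:} The estimate in \cite{xu} is useful only as far as the thrust vector can follow it. It is therefore natural to ask: \emph{how fast must a disturbance estimate move in order to converge by a given deadline?} The answer depends on the unused bound $\delta$, since a disturbance confined to a ball cannot keep moving straight away from its estimate. It also depends on the problem being multivariable, since a vector disturbance can move sideways. The contributions are twofold.
\begin{enumerate}
\item The minimum worst-case settling time over all causal observers is computed exactly, for every slew rate $V\ge\overline{\delta}$, every tolerance and every dimension $n\ge2$ (Theorem~\ref{thm:main}). The classical radial strategy is optimal for zero tolerance. For a positive tolerance, optimality is reached by following, with a lag, a radial point that accelerates near the deadline. Exact convergence by a long deadline $\overline{T}$ needs a relative excess of slew rate of only about $2\exp(-2\overline{\delta}^2\overline{T}^2/\delta^2)$.
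\item The exact minimum number of steps is found for sampled signals with bounded amplitude and increments (Theorem~\ref{thm:sampled}). The optimal update solves one quadratic equation per sample.
\end{enumerate}
The radial strategy and Besicovitch's choice of side are borrowed. The new ingredients are the use of identity \eqref{id1} to reduce the radial strategy to the Cauchy--Schwarz inequality, the accelerated final phase, and a family of evasion paths that matches the resulting bounds.

Section~II formulates the problem. Section~III constructs the observers and proves their optimality. Section~IV compares them with the usual rate limiter and applies them to the quadrotor. Section~V concludes.

\section{Model and Estimation Objective Statement}
The translational dynamics in \cite{xu} are
\begin{equation}\label{model}
\dot{\bm z}_1=m\bm g-\bm F+\bm f_d,\qquad \bm z_1=m\bm v,\qquad \bm F=T_c\bm R\bm e_z,
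\end{equation}
where $m$ is the mass, $\bm v$ the velocity, $\bm g$ the gravity vector, $T_c$ the collective thrust, $\bm R$ the attitude and $\bm e_z=[0,0,1]^{\mathsf T}$. The signals $\bm z_1$ and $\bm F$ are known without noise, and the disturbance $\bm f_d$ is exogenous. The estimation problem is posed in $\mathbb R^n$ with the Euclidean norm. The admissible disturbances are those of \cite[Assumption 1]{xu}.

\begin{Ass}\label{ass}
The disturbance $\bm f_d:[0,\infty)\to\mathbb R^n$ is of class $C^1$, with $\|\bm f_d\|\le\delta$ and $\|\dot{\bm f}_d\|\le\overline{\delta}$, where $\delta,\overline{\delta}>0$.
\end{Ass}

For $t>0$, the data on $[0,t]$ determine $\bm f_d$ on $[0,t]$ through \eqref{model}. At $t=0$ they give no information about it. Accordingly, an \emph{observer} is any map $\bm f_d\mapsto\hat{\bm f}_d$ on admissible disturbances such that $\hat{\bm f}_d(0)$ does not depend on $\bm f_d$, and $\hat{\bm f}_d|_{[0,t]}$ depends only on $\bm f_d|_{[0,t]}$. This is the no-lookahead rule of \cite{blw}. It covers the FxTDO with any fixed initialization, and it does not restrict the structure or the memory of the observer.

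An observer has \emph{slew rate} $V$ if all its outputs are $V$-Lipschitz. Its \emph{settling time} at tolerance $\varepsilon\in[0,\delta)$ is the infimum of the $T\ge0$ such that
\[
\|\bm f_d(t)-\hat{\bm f}_d(t)\|\le\varepsilon\quad\text{for all }t\ge T\text{ and all admissible }\bm f_d .
\]
The objective is to find the infimum $T^*(V,\varepsilon)$ of this time over all observers of slew rate $V$. Only $V\ge\overline{\delta}$ is considered, since a slower estimate cannot converge to a periodic disturbance whose rate exceeds $V$.

From now on, forces are measured in units of $\delta$ and time in units of $\delta/\overline{\delta}$. The normalized disturbance and estimate are denoted by $\bm x$ and $\bm y$, so that
\[
\|\bm x\|\le1,\qquad\|\dot{\bm x}\|\le1,\qquad\|\dot{\bm y}\|\le\nu:=V/\overline{\delta},\qquad c:=\varepsilon/\delta .
\]
For $\nu\ge1$, $0\le c<1$ and $0\le\rho<1$, define
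\begin{equation}\label{functions}
\eta(\rho)=\frac1\nu\artanh\frac\rho\nu,\qquad
\sigma(\rho)=\frac{c\rho}{\nu(1-\rho)},\qquad
\zeta(\rho)=1-c^2\,\frac{1-\rho^3/\nu^2}{(1-\rho)^3},
\end{equation}
and
\begin{equation}\label{value}
\mathcal T(\nu,c)=\sup\Big\{\sigma(\rho)+\sqrt{\eta(\rho)\zeta(\rho)}\ :\ 0\le\rho<1,\ \zeta(\rho)>0\Big\}.
\end{equation}
For fixed $\rho$, the constraint in \eqref{value} is open in $(\nu,c)$ and the objective is continuous. Hence $\mathcal T$ is lower semicontinuous.

\section{Design of Time-Optimal Slew-Rate-Limited Observers}
Three lemmas are proved first. The continuous-time observer is then constructed and shown to be optimal, and the sampled observer is treated last.

\subsection{Related Lemmas}
The first lemma describes one step of a point that stays on the radius through $\bm x$.

\begin{Lem}\label{lem:id}
(a) Let $\bm x,\bm x'\in\mathbb R^n$ and $\rho,\rho'\ge0$. Put $\xi=\rho\|\bm x\|^2$, $\xi'=\rho'\|\bm x'\|^2$, $a=\|\bm x'-\bm x\|$ and $\bm\Delta=\rho'\bm x'-\rho\bm x$. Then
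\begin{align}
\|\bm\Delta\|^2&=\rho\rho'a^2+(\rho'-\rho)(\xi'-\xi),\label{id1}\\
2\ip{\bm\Delta}{\bm x}&=\xi'-\xi+(\rho'-\rho)\|\bm x\|^2-\rho'a^2,\label{id2}\\
2\ip{\bm\Delta}{\bm x'}&=\xi'-\xi+(\rho'-\rho)\|\bm x'\|^2+\rho a^2.\label{id3}
\end{align}
(b) Conversely, let $\rho,\rho'>0$ and $\xi=\rho\|\bm x\|^2$. If a vector $\bm\Delta$ and numbers $\xi'$ and $a\ge0$ satisfy \eqref{id1} and \eqref{id2}, then $\bm x'=(\rho\bm x+\bm\Delta)/\rho'$ satisfies $\rho'\|\bm x'\|^2=\xi'$ and $\|\bm x'-\bm x\|=a$.
\end{Lem}

\textbf{Proof:} For (a), expand and substitute $2\ip{\bm x}{\bm x'}=\|\bm x\|^2+\|\bm x'\|^2-a^2$. For (b), equations \eqref{id1} and \eqref{id2} give
\[
\|\rho\bm x+\bm\Delta\|^2=\rho\xi+\rho(\xi'-\xi)+(\rho'-\rho)\xi+(\rho'-\rho)(\xi'-\xi)=\rho'\xi'.
\]
Thus $\rho'\|\bm x'\|^2=\xi'$. By (a), equation \eqref{id1} also holds with $\|\bm x'-\bm x\|$ in place of $a$, so these two numbers are equal. \eop

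The second lemma locates the maximum in \eqref{value}.

\begin{Lem}\label{lem:max}
Let $\nu\ge1$, $0<c<1$ and
\[
\mu(\rho)=\frac{c(\nu^2-\rho^2)}{\nu(1-\rho)^2}.
\]
The supremum in \eqref{value} is attained at the unique $\rho_*\in(0,1)$ with $\zeta(\rho_*)=\mu(\rho_*)^2\eta(\rho_*)$. Moreover, $0<\zeta(\rho_*)\le\rho_*$.
\end{Lem}

\textbf{Proof:} Differentiation gives
\[
\eta'=\frac1{\nu^2-\rho^2},\qquad\sigma'=\mu\eta'>0,\qquad\zeta'=-3\mu\sigma'.
\]
Thus $\zeta$ decreases from $1-c^2$ to $-\infty$ and has a single zero $\rho_c\in(0,1)$. The function $\mu$ increases, because $(\nu-\rho)/(1-\rho)$ is nondecreasing and $(\nu+\rho)/(1-\rho)$ is increasing. Hence $r=\sqrt{\zeta/\eta}/\mu$ decreases strictly from $\infty$ to $0$ on $(0,\rho_c)$. Since
\[
\big(\sigma+\sqrt{\eta\zeta}\big)'=\sigma'\Big(1+\frac r2-\frac3{2r}\Big)=\sigma'\,\frac{(r-1)(r+3)}{2r},
\]
the maximum is attained where $r=1$. At that point, the bound $\eta\le\rho/(\nu^2-\rho^2)$ yields
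\[
(1-\rho)\zeta=(1-\rho)\mu^2\eta\le\rho c^2\frac{1-\rho^2/\nu^2}{(1-\rho)^3}\le\rho(1-\zeta),
\]
which is equivalent to $\zeta\le\rho$. \eop

The third lemma supplies the worst disturbances. Consider the following game. A point $\bm y_0$ is given. In round $k=1,\dots,N$, the first player chooses $\bm x_k$, and then the second player chooses $\bm y_k$ with $\|\bm y_k-\bm y_{k-1}\|\le\nu h$.

\begin{Lem}\label{lem:evade}
Let $n\ge2$, $\nu\ge1$, $0<\rho<1$, $0<R\le1$ and $N\ge1$. Put
\begin{equation}\label{chain}
\xi=\rho R^2,\qquad\alpha=\frac1N\artanh\frac\rho\nu,\qquad h=\sqrt{\frac{\xi\tanh\alpha}{N\nu}},\qquad\rho_k=\nu\tanh(k\alpha).
\end{equation}
Fix a plane $\Pi$ through the origin. The first player can play in $\Pi$ so that $\|\bm x_k\|\le\|\bm x_N\|=R$, $\|\bm x_{k+1}-\bm x_k\|=h$, and
\begin{equation}\label{behind}
\ip{\bm y_N-\rho\bm x_N}{\bm e_N}\le0
\end{equation}
for a unit vector $\bm e_N\in\Pi$ whose angle $\gamma_N\in[0,\pi/2)$ with $\bm x_N$ satisfies
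\begin{equation}\label{angleN}
2\nu hR\cos\gamma_N=\xi/N+(\rho-\rho_{N-1})R^2+\rho_{N-1}h^2 .
\end{equation}
\end{Lem}

\textbf{Proof:} Put $\xi_k=k\xi/N$ and, for $k\ge1$, $R_k=\sqrt{\xi_k/\rho_k}$. Since $u\coth u$ increases, $R_k\le R_N=R$. We have $\xi/N=\nu h^2\coth\alpha$, so the subtraction formula for $\tanh$ gives
\begin{equation}\label{step}
\nu^2h^2=\rho_k\rho_{k+1}h^2+(\rho_{k+1}-\rho_k)\,\xi/N,\qquad0\le k<N.
\end{equation}
We show by induction that the first player can ensure $\|\bm x_k\|=R_k$ and $\ip{\bm y_k-\rho_k\bm x_k}{\bm e_k}\le0$, where $\bm e_k\in\Pi$ is a unit vector whose angle $\gamma_k$ with $\bm x_k$ satisfies
\begin{equation}\label{arrive}
2\nu hR_k\cos\gamma_k=\xi/N+(\rho_k-\rho_{k-1})R_k^2+\rho_{k-1}h^2 .
\end{equation}

For $k=1$, choose $\bm e_1$ with $\ip{\bm y_0}{\bm e_1}\le0$ and set $\bm x_1=R_1\bm e_1$. Equation \eqref{step} gives $\rho_1R_1=\nu h$, so the claim holds with $\gamma_1=0$.

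Suppose that it holds for some $k<N$. Define $\beta$ by
\begin{equation}\label{depart}
2\nu hR_k\cos\beta=\xi/N+(\rho_{k+1}-\rho_k)R_k^2-\rho_{k+1}h^2 .
\end{equation}
The right side is positive, because $\xi/N>\nu h^2>\rho_{k+1}h^2$. It is at most the right side of \eqref{arrive}, because $\tanh$ is concave on $[0,\infty)$. Hence $\beta$ exists and $\gamma_k\le\beta<\pi/2$.

Let $\bm d=\bm y_k-\rho_k\bm x_k$. Let $d_1$ and $d_2$ be its components along $\bm x_k$ and along the normal to $\bm x_k$ in $\Pi$. The induction hypothesis implies $d_1\cos\gamma_k\le|d_2|\sin\gamma_k$. It follows that
\[
d_1\cos\beta\le|d_2|\sin\beta .
\]
Indeed, this is immediate if $d_1\le0$, and otherwise it follows from $\beta\ge\gamma_k$. Therefore at least one of the unit vectors of $\Pi$ at angle $\beta$ from $\bm x_k$, call it $\bm e_{k+1}$, satisfies $\ip{\bm d}{\bm e_{k+1}}\le0$. The first player chooses
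\[
\bm x_{k+1}=(\rho_k\bm x_k+\nu h\bm e_{k+1})/\rho_{k+1}.
\]
By \eqref{step}, \eqref{depart} and Lemma~\ref{lem:id}(b), $\|\bm x_{k+1}\|=R_{k+1}$ and $\|\bm x_{k+1}-\bm x_k\|=h$. Identity \eqref{id3} gives \eqref{arrive} for $k+1$. For every reply $\bm y_{k+1}$,
\[
\ip{\bm y_{k+1}-\rho_{k+1}\bm x_{k+1}}{\bm e_{k+1}}=\ip{\bm d}{\bm e_{k+1}}+\ip{\bm y_{k+1}-\bm y_k}{\bm e_{k+1}}-\nu h\le0 .
\]
This closes the induction. \eop

\subsection{Continuous-Time Observer Design}
Let $T=\mathcal T(\nu,c)$. The observer uses a \emph{leader} $\bm\ell=\rho\bm x$, which starts at the origin and moves with a speed $w\ge\nu$. Thus $\rho(0)=0$, and $\dot\rho$ is the positive root of $\|\dot\rho\bm x+\rho\dot{\bm x}\|=w$:
\begin{equation}\label{leader}
\dot\rho=\frac{-\rho\ip{\bm x}{\dot{\bm x}}+\sqrt{\rho^2\ip{\bm x}{\dot{\bm x}}^2+\|\bm x\|^2\,(w^2-\rho^2\|\dot{\bm x}\|^2)}}{\|\bm x\|^2}.
\end{equation}
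If $c=0$, take $w\equiv\nu$. If $c>0$, introduce the remaining time and the remaining path length
\[
s(t)=T-t,\qquad B(t)=\nu T+c-\int_0^tw .
\]
Let $t_1$ be the first time at which $\rho B=\nu s$, and take
\begin{equation}\label{speed}
w=\nu\quad(t\le t_1),\qquad w=\rho B/s\quad(t>t_1).
\end{equation}
Equation \eqref{leader} is integrated on the maximal interval $[0,\tau)$ on which $\bm x\ne\bm0$, $\rho<1$ and, if $c>0$, $t<T$. If $\bm x(0)=\bm0$, then $\tau=0$. From time $\tau$ on, set $\bm\ell=\bm x$ and $w=\nu$. The estimate follows the path of the leader:
\begin{equation}\label{follow}
\bm y(t)=\bm\ell(\theta(t)),\qquad\text{where}\quad\int_0^{\theta(t)}w=\nu t .
\end{equation}
For $c=0$ this gives $\bm y=\bm\ell$, the classical radial strategy. In physical units it is \eqref{leader} with $\bm f_d$ and $V$ in place of $\bm x$ and $w$, so it uses neither $\delta$ nor $\overline{\delta}$.

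\begin{Thm}\label{thm:main}
Let Assumption~\ref{ass} hold with $n\ge2$, and let $V\ge\overline{\delta}$ and $0\le\varepsilon<\delta$. Then
\begin{equation}\label{main}
T^*(V,\varepsilon)=\frac{\delta}{\overline{\delta}}\;\mathcal T\Big(\frac V{\overline{\delta}},\frac\varepsilon\delta\Big).
\end{equation}
In particular, $T^*(\overline{\delta},0)=\infty$, and the least fixed convergence time for $V>\overline{\delta}$ is
\begin{equation}\label{exact}
T^*(V,0)=\delta\sqrt{\frac{\artanh(\overline{\delta}/V)}{V\overline{\delta}}}.
\end{equation}
Whenever \eqref{main} is finite, it is attained by the observer \eqref{leader}--\eqref{follow}, which satisfies $\hat{\bm f}_d(0)=\bm0$ and $\|\hat{\bm f}_d\|\le\delta$.
\end{Thm}

\textbf{Proof:} For $c=0$ we have $\sigma=0$ and $\zeta=1$, so $\mathcal T(\nu,0)=\sqrt{\eta(1^-)}$. Thus \eqref{exact} follows from \eqref{main}. Steps 1--3 prove the upper bound when $T<\infty$, and Step 4 proves the lower bound.

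\emph{Step 1: the phase $w=\nu$.} While $\bm x\ne\bm0$ and $w>\rho$, the right side of \eqref{leader} is positive, continuous in $t$ and locally Lipschitz in $(\rho,w)$. Put $\xi=\rho\|\bm x\|^2\le\rho$. Expanding $\|\dot{\bm\ell}\|^2$ gives the differential form of \eqref{id1}:
\begin{equation}\label{product}
\dot\rho\,\dot\xi=w^2-\rho^2\|\dot{\bm x}\|^2\ge w^2-\rho^2>0 .
\end{equation}
As long as $w=\nu$, this says that $\dot\xi\,\frac{d}{dt}\eta(\rho)\ge1$. Both $\xi$ and $\eta(\rho)$ start from zero, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{cs}
t\le\int_0^t\sqrt{\dot\xi\,\tfrac{d}{dt}\eta(\rho)}\le\sqrt{\xi(t)\,\eta(\rho(t))}.
\end{equation}
If $c=0$, it follows that $\tau\le T$. By maximality, either $\rho(\tau^-)=1$ or $\bm x(\tau)=\bm0$. In both cases the leader meets $\bm x$ at time $\tau$.

\emph{Step 2: the final phase.} Let $c>0$. Up to $t_1$ we have $B=\nu s+c$. Suppose that $t_1<\tau$, and write $\rho_1=\rho(t_1)>0$. The switching condition gives
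\begin{equation}\label{switch}
s(t_1)=\sigma(\rho_1),\qquad B(t_1)=\frac c{1-\rho_1}.
\end{equation}
After $t_1$ we have $\frac d{dt}(B/s)=(1-\rho)B/s^2>0$. Hence $B/s\ge\nu/\rho_1>\nu$ and $w\ge\nu$. In particular, the equations for $(\rho,B)$ remain well posed and \eqref{product} remains valid. On $[t_1,\tau)$, consider
\[
G=\xi+\frac{B^2-\rho s^2}{1-\rho}.
\]
Using $\dot B=-\rho B/s$ and $\dot s=-1$, we obtain
\[
\dot G=\dot\xi+\dot\rho\,\frac{B^2-s^2}{(1-\rho)^2}-\frac{2\rho(B^2-s^2)}{s(1-\rho)} .
\]
By \eqref{product}, $\dot\rho\dot\xi\ge\rho^2(B^2-s^2)/s^2$. The arithmetic--geometric mean inequality, applied to the first two terms, therefore gives $\dot G\ge0$.

By \eqref{switch}, $G(t_1)=\xi(t_1)+1-\zeta(\rho_1)$. If $\zeta(\rho_1)\le0$, then $G(t_1)\ge1$. Otherwise, \eqref{cs} and \eqref{value} give
\[
\sqrt{\xi(t_1)\eta(\rho_1)}\ge t_1=T-\sigma(\rho_1)\ge\sqrt{\eta(\rho_1)\zeta(\rho_1)},
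\]
and again $G(t_1)\ge1$. Thus $G\ge1$ on $[t_1,\tau)$.

We now check that the leader meets $\bm x$ at time $\tau$. If $\tau<T$, this follows from maximality as in Step 1, since $\rho$ and $B$ are monotone and bounded. Suppose that $\tau=T$. Then the switch has occurred before $T$, because otherwise $\rho B\ge\rho c$ would exceed $\nu s$ near $T$. The inequality $\dot B\le-\rho_1B/s$ gives $B\to0$ as $t\to T$. If $\rho(T^-)<1$, then $G\to\xi(T^-)\le\rho(T^-)<1$, a contradiction. Hence $\rho(T^-)=1$.

\emph{Step 3: the estimate.} In all cases $\bm\ell$ is continuous and stays in the unit ball. It satisfies $\|\dot{\bm\ell}\|\le w$ almost everywhere, and it equals $\bm x$ for $t\ge T$. Moreover,
\[
0\le\int_0^t(w-\nu)\le c\qquad\text{for all }t.
\]
For $c>0$ and $t<\tau$, this holds because the integral equals $c-(B-\nu s)$ and $B\ge\nu s$. After $\tau$ the integral is constant.

Since $w\ge\nu$, we have $\theta(t)\le t$, so \eqref{follow} is causal. The estimate is $\nu$-Lipschitz by the definition of $\theta$. For $t\ge T$,
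\[
\|\bm x(t)-\bm y(t)\|\le\int_{\theta(t)}^tw=\int_0^t(w-\nu)\le c .
\]
This proves the upper bound.

\emph{Step 4: no observer is faster.} Consider any observer of normalized slew rate $\nu_0\ge1$ and any tolerance $c_0\in[0,1)$. By lower semicontinuity, it suffices to show that its settling time is at least $\mathcal T(\nu,c)$ whenever $\nu>\nu_0$ and $c_0<c<1$. For such $(\nu,c)$, take $\rho=\rho_*$ from Lemma~\ref{lem:max} and put
\[
\xi=\zeta(\rho),\qquad R=\sqrt{\xi/\rho}\le1,\qquad s=\sigma(\rho),\qquad B=\nu s+c=\frac c{1-\rho}.
\]
Write $\eta=\eta(\rho)$ and $\mu=\mu(\rho)=\sqrt{\xi/\eta}$. From $s=\rho B/\nu$ and the definitions,
\begin{equation}\label{relations}
B^2=\rho s^2+(1-\rho)(1-\xi),\qquad
\mu=\frac{B(\nu^2-\rho^2)}{\nu(1-\rho)},\qquad
1-\xi-s^2=\frac{B^2-s^2}{1-\rho}=\frac{B\mu}\nu .
\end{equation}

Let $\lambda=\nu/\nu_0>1$. A segment of length $a$ can be traversed in time $\lambda a$ by a $C^1$ motion of speed at most one that starts and ends at rest. Meanwhile the estimate moves by at most $\nu a$. This allows the strategy of Lemma~\ref{lem:evade} to be played against the observer. The disturbance equals $\bm x_1$ on $[0,\lambda h]$ and moves from $\bm x_k$ to $\bm x_{k+1}$ during $[k\lambda h,(k+1)\lambda h]$. Each initial piece has an admissible constant continuation. By causality, $\bm y_k=\bm y(k\lambda h)$ is therefore determined before $\bm x_{k+1}$ is chosen.

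Let $N\to\infty$. Equations \eqref{chain} and \eqref{step} give
\[
Nh\to\sqrt{\xi\eta},\qquad\frac\xi{Nh}\to\mu,\qquad\frac{\rho-\rho_{N-1}}h\to\frac{\nu^2-\rho^2}\mu .
\]
By \eqref{angleN}, $\gamma_N$ tends to an angle $\gamma\in[0,\pi/2]$ with $2\nu R\cos\gamma=\mu+R^2(\nu^2-\rho^2)/\mu$. Multiplying by $B/\nu$ and using \eqref{relations}, we find
\begin{equation}\label{fit}
2BR\cos\gamma=1-\xi+(1-\rho)R^2-s^2 .
\end{equation}

For each $N$, let $\bm e\in\Pi$ be a unit vector at angle $\gamma$ from $\bm x_N$, on the same side as $\bm e_N$. Then $\|\bm e-\bm e_N\|\le|\gamma-\gamma_N|$. The vector $\bm d=\bm y_N-\rho\bm x_N$ has norm at most $\|\bm y_0\|+\nu Nh+1$, which is bounded in $N$. Hence \eqref{behind} gives $\ip{\bm d}{\bm e}\le o(1)$.

Append the point $\bm x_{N+1}=\rho\bm x_N+B\bm e$. By \eqref{relations} and \eqref{fit}, Lemma~\ref{lem:id}(b) applies with $\rho'=\xi'=1$ and $a=s$. It gives $\|\bm x_{N+1}\|=1$ and $\|\bm x_{N+1}-\bm x_N\|=s$. Let the disturbance move to this point in time $\lambda s$ and stay there. The whole disturbance is admissible, and at time $t_N=\lambda(Nh+s)$,
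\[
\|\bm x(t_N)-\bm y(t_N)\|\ge\ip{\bm x_{N+1}-\bm y_N}{\bm e}-\nu s=B-\nu s-\ip{\bm d}{\bm e}\ge c-o(1).
\]
This exceeds $c_0$ for large $N$. The settling time is therefore at least
\[
\lim_{N\to\infty}t_N=\lambda\big(s+\sqrt{\xi\eta}\big)\ge\mathcal T(\nu,c),
\]
as required. \eop

\begin{Rem}\label{rem:param}
For $0<c<1$, solving $\zeta=\mu^2\eta$ for $c$ removes the maximization. The optimal tradeoff is the curve
\[
c=\frac{\nu(1-\rho)^2}{\sqrt D},\qquad
\mathcal T=\frac{\rho(1-\rho)+(\nu^2-\rho^2)\eta(\rho)}{\sqrt D},\qquad0<\rho<1,
\]
where $D=(1-\rho)(\nu^2-\rho^3)+(\nu^2-\rho^2)^2\eta(\rho)$. For $\nu=1$ and $\rho\to1$, this gives $\mathcal T^2=\eta+\frac14+o(1)$ and $c\sim e^{-2\eta}/\sqrt\eta$. Thus the best error bound from time $T$ on, for an estimate that obeys the same two bounds as the disturbance, is asymptotic to $\sqrt e\,e^{-2T^2}/T$.

For $c=0$, formula \eqref{exact} reads $\nu-1=(\nu+1)e^{-2\nu T^2}$. Thus the least slew rate that permits exact convergence by time $T$ satisfies $\nu-1\sim2e^{-2T^2}$ as $T\to\infty$.
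\end{Rem}

\begin{Rem}
A lion of speed $\nu\ge1$ who has come within distance $c$ of the man can preserve that distance by copying the man's velocity. This defines an observer, since observers need not stay in the ball. Consequently $\mathcal T(\nu,c)$ is the minimax capture time in the unit ball when the lion starts at the center and the man chooses his starting point. From another initial point $\bm y_0$ of the lion, this time lies between $\mathcal T$ and $\mathcal T+\|\bm y_0\|/\nu$. The lower bound is Step 4, and the upper bound follows by first moving to the center.
\end{Rem}

\subsection{Sampled-Data Observer Design}
Equation \eqref{leader} contains the derivative of the disturbance. Its sampled counterpart does not. With sampling period $\Delta t$ and $t_k=k\Delta t$, the quantity
\[
\bm x_k=\frac1{\delta\,\Delta t}\Big(\bm z_1(t_k)-\bm z_1(t_{k-1})-\int_{t_{k-1}}^{t_k}(m\bm g-\bm F)\,dt\Big),\qquad k\ge1,
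\]
is the mean of $\bm f_d/\delta$ over the last period. With $h=\overline{\delta}\Delta t/\delta$, it satisfies
\begin{equation}\label{class}
\|\bm x_k\|\le1,\qquad\|\bm x_{k+1}-\bm x_k\|\le h .
\end{equation}
A \emph{sampled observer} has a fixed $\bm y_0$, computes $\bm y_k$ from $\bm x_1,\dots,\bm x_k$, and obeys $\|\bm y_k-\bm y_{k-1}\|\le\nu h$. The radial rule is
\begin{equation}\label{rule}
\bm y_0=\bm0,\qquad\bm y_k=\rho_k\bm x_k,\qquad\rho_k=\max\{\rho\in[0,1]:\|\rho\bm x_k-\bm y_{k-1}\|\le\nu h\}.
\end{equation}

\begin{Thm}\label{thm:sampled}
Let $n\ge2$, $\nu\ge1$ and $h>0$. Let $N^*$ be the least positive integer $N$ such that
\begin{equation}\label{count}
N\nu h^2\ge\tanh\Big(\frac1N\artanh\frac1\nu\Big),
\end{equation}
where the right side is read as $1$ if $\nu=1$. For every sequence satisfying \eqref{class}, rule \eqref{rule} gives $\bm y_k=\bm x_k$ for all $k\ge N^*$. If $1\le N<N^*$, no sampled observer gives $\bm y_N=\bm x_N$ for all sequences satisfying \eqref{class}.
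\end{Thm}

\textbf{Proof:} Put $\rho_0=0$ and $\bm x_0=\bm x_1$. The value $\rho_{k-1}$ is feasible in \eqref{rule}, because $\rho_{k-1}\|\bm x_k-\bm x_{k-1}\|\le\nu h$. Hence the rule is well defined and $\rho_k$ is nondecreasing.

Suppose that $\rho_N<1$. Then each of the first $N$ steps has length exactly $\nu h$. With $\xi_k=\rho_k\|\bm x_k\|^2$, identity \eqref{id1} gives
\[
(\rho_k-\rho_{k-1})(\xi_k-\xi_{k-1})\ge(\nu^2-\rho_{k-1}\rho_k)h^2>0 .
\]
Equivalently, $\xi_k-\xi_{k-1}\ge\nu h^2\coth\alpha_k$, where $\alpha_k=\artanh(\rho_k/\nu)-\artanh(\rho_{k-1}/\nu)>0$. Since $\coth$ is convex on $(0,\infty)$, summation yields
\[
1>\xi_N\ge N\nu h^2\coth\Big(\frac1N\artanh\frac{\rho_N}\nu\Big).
\]
Thus \eqref{count} fails. It follows that $\rho_k=1$ for all $k\ge N^*$.

Conversely, suppose that \eqref{count} fails for $N$. By continuity, there are $\rho\in(0,1)$ and $R\in(0,1]$ with
\[
N\nu h^2=\rho R^2\tanh\Big(\frac1N\artanh\frac\rho\nu\Big).
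\]
Against any sampled observer, Lemma~\ref{lem:evade} produces a sequence satisfying \eqref{class} and \eqref{behind}. Since $\ip{\bm x_N-\rho\bm x_N}{\bm e_N}=(1-\rho)R\cos\gamma_N>0$, we have $\bm y_N\ne\bm x_N$. \eop

\begin{Rem}
In physical units, \eqref{rule} uses only the step bound $V\Delta t$. It may be driven by any preliminary estimate that is within $\varepsilon_0$ of $\bm f_d(t_k)$ at every sample, for example a converged FxTDO. If $V\ge\overline{\delta}+2\varepsilon_0/\Delta t$, Theorem~\ref{thm:sampled} applies with $\delta+\varepsilon_0$ and $\overline{\delta}+2\varepsilon_0/\Delta t$ in place of $\delta$ and $\overline{\delta}$. From the corresponding step $N^*$ on, the error is at most $\varepsilon_0$. Optimality under noise is not claimed.
\end{Rem}

\section{Comparison and Application}
The results in this section are analytical. No simulations or experiments are reported.

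\subsection{Comparison with the Conventional Rate Limiter}
The usual rate limiter moves straight toward its input:
\begin{equation}\label{limiter}
\dot{\bm y}=\nu\frac{\bm x-\bm y}{\|\bm x-\bm y\|},\qquad\bm y(0)=\bm0,
\end{equation}
with $\bm y=\bm x$ after the first contact. For $n=1$ its error before contact is at most $1-\nu t$, so it settles by time $(1-c)/\nu$. The constant disturbances $\pm1$ show that this is optimal. For $n\ge2$ and $\nu$ near one it is far from optimal, even when it receives the true disturbance.

\begin{Prop}\label{prop:limiter}
Let $n\ge2$ and $\kappa=(1+\sqrt2)\nu$. If $\nu>1$, the settling time of \eqref{limiter} at zero tolerance is at least
\begin{equation}\label{slow}
\frac1{\kappa\sqrt{\nu-1}}\arctan\frac1{\sqrt{\nu-1}} .
\end{equation}
If $\nu=1$, some admissible disturbance produces the error $1/(\kappa+\kappa^2t)$ for all $t\ge0$.
\end{Prop}

\textbf{Proof:} Work in a plane. Let $\bm e=(\cos\kappa t,\sin\kappa t)$, and let $u$ solve $\dot u=-\kappa(\nu-1+u^2)$ with $u(0)=1$. While $u>0$, put
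\[
\bm y(t)=\nu\int_0^t\bm e,\qquad\bm x=\bm y+\frac u\kappa\bm e .
\]
Then \eqref{limiter} holds and $\|\dot{\bm x}\|^2=(1-u^2)^2+u^2\le1$. The point $\bm y$ lies on a circle of radius $\nu/\kappa$ through the origin. The vector $\bm x-\bm y$ is tangent to this circle and has length at most $\nu/\kappa$. Hence $\|\bm x\|\le(1+\sqrt2)\nu/\kappa=1$.

For $\nu>1$, $u$ first vanishes at the time \eqref{slow}, after which $\bm x$ is continued along the circle at unit speed. For $\nu=1$, we have $u=1/(1+\kappa t)$. \eop

As $\nu\downarrow1$, the conventional limiter thus needs a time of order at least $(\nu-1)^{-1/2}$, whereas the optimum is asymptotic to $\sqrt{\frac12\ln\frac1{\nu-1}}$. Table~\ref{tab} evaluates the formulas.

\begin{table}[h]
\caption{Worst-case time to exact convergence, in units of $\delta/\overline{\delta}$.}
\label{tab}
\centering
\begin{tabular}{lccc}
\toprule
$V/\overline{\delta}$&$1.1$&$1.01$&$1.001$\\
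\midrule
Optimum for $n=1$&$0.909$&$0.990$&$0.999$\\
Optimum for $n\ge2$, by \eqref{exact}&$1.176$&$1.620$&$1.949$\\
Conventional limiter for $n\ge2$, by \eqref{slow}&$\ge1.50$&$\ge6.03$&$\ge20.1$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Application to the Quadrotor}
As in the prediction model of \cite{xu}, take the collective thrust $T_c$ and the body rate $\bm\omega_c$ as inputs. The next result covers every causal controller that respects the slew limit, whether or not it contains an observer.

\begin{Cor}
Consider \eqref{model} under Assumption~\ref{ass}, with $\delta<m\|\bm g\|$, starting from level attitude with $\bm F(0)=m\bm g$. Let $V\ge\overline{\delta}$ and $0\le\varepsilon<\delta$. Among causal controllers that keep $\bm F$ $V$-Lipschitz, the least time after which $\|m\dot{\bm v}\|\le\varepsilon$ can be guaranteed is $T^*(V,\varepsilon)$. When it is finite, it is attained with
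\[
\big|T_c-m\|\bm g\|\big|\le\delta,\qquad\|\bm\omega_c\|\le\frac V{m\|\bm g\|-\delta}\quad\text{almost everywhere}.
\]
\end{Cor}

\textbf{Proof:} For any such controller, $\hat{\bm f}_d:=\bm F-m\bm g$ defines an observer of slew rate $V$, and $m\dot{\bm v}=\bm f_d-\hat{\bm f}_d$. Theorem~\ref{thm:main} gives the lower bound.

Conversely, let $\hat{\bm f}_d$ be the optimal estimate, and set
\[
T_c=\|m\bm g+\hat{\bm f}_d\|,\qquad\bm b=(m\bm g+\hat{\bm f}_d)/T_c,\qquad\bm\omega_c=\bm R^{\mathsf T}(\bm b\times\dot{\bm b}).
\]
Both $\bm b$ and $\bm R\bm e_z$ solve $\dot{\bm a}=(\bm b\times\dot{\bm b})\times\bm a$ with the same initial value. Hence they coincide, and $\bm F=m\bm g+\hat{\bm f}_d$. The input bounds follow from $\|\hat{\bm f}_d\|\le\delta$ and $\|\dot{\bm b}\|\le V/T_c$. \eop

The corollary concerns the balance of forces. Restoring the position remains the task of the tracking controller.

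\section{Conclusion}
For vector disturbances of bounded amplitude and rate, and noise-free measurements, the minimum settling time of a causal observer has been determined for every slew rate $V\ge\overline{\delta}$ and every tolerance. The value is the same in all dimensions $n\ge2$, and its sampled counterpart for exact convergence is attained by a one-line update. A slew rate one percent above $\overline{\delta}$ already allows exact convergence in about $1.62\,\delta/\overline{\delta}$, which the conventional rate limiter cannot achieve. The exact value for a prescribed nonzero initial estimate, and the optimal tradeoff under measurement noise, are not determined here.

\end{document}
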